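\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[page]{appendix}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Efficient Online Learning with Sleeping Experts:\\ An Approximation Scheme for Sparse Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the adversarial \emph{sleeping experts} problem, at most $K$ out of $N$ actions are available in each round, and the learner competes with the best fixed ranking of the actions. Efficient no-regret learning is as hard as learning DNF formulas, even if each round has a single zero-loss action. Emamjomeh-Zadeh, Wei, Luo and Kempe (ALT 2021) gave efficient algorithms with approximation ratio $O(\log K)$ for one zero-loss action per round and $O(K^2)$ for two. They left open whether a ratio independent of $N$ is possible for three or more. We show that ratio $1+\eps$ is achievable in polynomial time for every fixed $\eps>0$ and every fixed bound $z$ on the number of zero-loss actions. The time per round and the additive loss are $N^{\tilde O(\sqrt{z/\eps})}$, whatever $K$ and the horizon are. The ratio $1+\eps$ is also achievable with bandit feedback, and for deterministic learners the threshold is $z+1$. We run Online Gradient Descent on a relaxation of rankings whose loss is defined by a configuration LP. Separation for the dual of this LP is NP-hard, so we design an oblivious rounding scheme that itself supplies a dual solution paying for the learner's loss.
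\end{abstract}

\section{Introduction}\label{sec:intro}

Many repeated decisions are made from a menu that keeps changing. A shop can only recommend products that are in stock, a news site can only feature today's stories, and a bettor can only back a horse that is running. A simple policy for such a task is to fix a ranking of all the options and always take the highest one that is available. Often only a few options on a long menu turn out to be good: a customer buys two or three items, and three horses finish on the podium.

The \emph{sleeping experts} problem, in the form introduced by Kleinberg, Niculescu-Mizil and Sharma \cite{KNS10}, asks to do as well as the best such policy. There is a set $[N]$ of actions. For a ranking $\sigma$ of $[N]$ and a nonempty $A\subseteq[N]$, let $\sigma(A)$ be the first element of $A$ in $\sigma$. In each round $t=1,\ldots,T$:
\begin{enumerate}
\item The adversary reveals a nonempty set $A_t$ of at most $K$ actions and fixes hidden losses $\ell_t\in[0,1]^{A_t}$.
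\item The learner plays an action $a_t\in A_t$ and pays $\ell_t(a_t)$.
\item The learner observes $\ell_t$ (\emph{full information}) or only $\ell_t(a_t)$ (\emph{bandit feedback}).
\end{enumerate}
The benchmark is $L^\ast=\min_\sigma\sum_t\ell_t(\sigma(A_t))$. An algorithm has \emph{ratio} $\alpha$ and \emph{additive term} $\beta$ if its expected loss is at most $\alpha L^\ast+\beta$. We call it \emph{efficient} if it runs in polynomial time and $\beta\le \mathrm{poly}(N)\,T^{1-c}$ for a constant $c>0$.

\medskip\noindent\textbf{Sleeping Experts and Approximate Regret.}
Treating each of the $N!$ rankings as an expert gives ratio $1$ in exponential time \cite{KNS10}. Kanade and Steinke \cite{KS14} proved that an efficient algorithm with ratio $1$ would PAC learn DNF formulas. This led Emamjomeh-Zadeh, Wei, Luo and Kempe \cite{EWLK21} to study larger ratios, for binary losses. They obtained ratio $N$ in general, ratio $O(\log K)$ if every round has exactly one zero-loss action (a \emph{winner}), and ratio $O(K^2)$ if every round has exactly two. They also showed that ratio $1$ remains DNF-hard with a single winner.

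Their algorithms for one and two winners are separate constructions, based on tournaments of pairs and on pairs of pairs and triples. For more than two winners, they left open whether the ratio can be bounded by a function of $K$ \cite[Section~3]{EWLK21}. To our knowledge, $N$ has remained the best ratio for three winners, and also for two winners under bandit feedback.

\begin{question}\label{q:main}
Fix $z\ge3$ and suppose that every round has at most $z$ winners. Is there an efficient algorithm whose ratio does not depend on $N$?
\end{question}

\noindent\textbf{Our Approach and Techniques.}
We build on the method by which Fotakis, Lianeas, Piliouras and Skoulakis \cite{FLPS20} learn rankings for Generalized Min-Sum Set Cover. They embed rankings in a polytope of polynomial dimension and extend the cost to the polytope by a configuration LP with a penalty term. The penalty bounds the norm of the dual solutions, which serve as gradients for Online Gradient Descent. An oblivious rounding scheme, which does not see the current cost function, then converts each fractional point to a ranking.

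Two steps of this method fail for sleeping experts. First, separation for the dual LP is NP-hard in our relaxation, so we cannot obtain subgradients as they do. Second, rounding to a ranking cannot succeed. We prove that a learner who commits to a ranking before seeing $A_t$ needs an almost polynomial ratio, even for $K=3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\medskip\noindent\textbf{Rounding with a Dual Certificate.}
Our rounding sees $A_t$ and is oblivious only to $\ell_t$. Once $\ell_t$ is revealed, it also returns a feasible dual solution whose value covers almost all of the learner's expected loss. Gradient descent can follow this \emph{certificate} in place of a subgradient, so the LP is never solved.

To describe the rounding, imagine drawing a shortlist that contains each action $a$ with probability $y_a$, and playing its first element. For given losses, choose $y_a$ so that
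\[
(1-y_a)\,(1-\ell(a))=\eta\, y_a\,\ell(a).
\]
Then the reward missed by leaving $a$ off the shortlist is an $\eta$ fraction of the loss paid by putting it on. With $z$ winners, the expected size of the shortlist is at most $z/\eta$, so the relaxation only has to describe small sets of actions. The learner does not know $\ell$, but the equation is linear in $\ell$. The minimax theorem therefore gives one mixture of shortlists that works for all losses at once. Chebyshev polynomials then reduce the size of the sets from $z/\eta$ to about $\sqrt{z/\eta}$.

\medskip\noindent\textbf{Our Results.}
We answer Question~\ref{q:main} positively, with ratio $1+\eps$. Our algorithms allow real losses and a varying number of winners. They only need each round to be \emph{$z$-sparse}, meaning that $\sum_{a\in A_t}(1-\ell_t(a))\le z$. In the table, $d=O\big(\sqrt{\min\{K,z/\eps\}}\,\log(2z/\eps)\big)$ and new bounds are in bold.

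\begin{center}\small
\begin{tabular}{lllll}
\toprule
Losses & Feedback & Ratio & Additive term & Source\\
\midrule
binary & bandit & $N$ & $N^2$ & \cite{EWLK21}\\
exactly one winner & full & $O(\log K)$ & $O(N^2)$ & \cite{EWLK21}\\
exactly one winner & bandit & $O(\log K)$ & $O(N\sqrt{KT}+N^2K)$ & \cite{EWLK21}\\
exactly two winners & full & $O(K^2)$ & $O(N^4)$ & \cite{EWLK21}\\
\midrule
$z$-sparse & full & $\boldsymbol{1+\eps}$ & $\boldsymbol{N^{O(d)}}$ & Theorem~\ref{t:main}\\
$z$-sparse & full, deterministic learner & $\boldsymbol{(1+\eps)(z+1)}$ & $\boldsymbol{N^{O(d)}}$ & Theorem~\ref{t:det}\\
$z$-sparse & bandit & $\boldsymbol{1+\eps}$ & $\boldsymbol{N^{O(z/\eps)}\sqrt T}$ & Theorem~\ref{t:bandit}\\
\bottomrule
\end{tabular}
\end{center}

All three algorithms are efficient for fixed $z$ and $\eps$, and their ratios are optimal up to the factor $1+\eps$. Indeed, ratio $1$ is DNF-hard, and no deterministic learner has ratio below $z+1$. The ratios improve on \cite{EWLK21} already for $z=1$ and $z=2$, at the price of polynomials of higher degree.

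Every round is $K$-sparse. So for \emph{arbitrary} losses we get ratio $1+\eps$ with time and additive term $N^{O(\sqrt K\log(2K/\eps))}$, whereas learning each available set separately has additive term $\sqrt{N^KKT}$ \cite{EWLK21}. We do not determine whether arbitrary losses admit ratio $\mathrm{poly}(K)$ efficiently. Theorem~\ref{t:proper} rules this out only for learners that commit to a ranking.

\medskip\noindent\textbf{Related Work.}
Sleeping experts go back to the specialists of Freund et al.\ \cite{FSSW97}, where the learner is compared with each action on the rounds in which it is awake; see also \cite{BM07,NM24}. Against the best ranking, efficient no-regret algorithms are known for stochastic losses \cite{KNS10}, for stochastic availability \cite{KMB09,NV14,SGV20}, for $K=2$ \cite{HKS12}, and when actions never wake up again \cite{SAM19}. Kale, Lee and P\'al \cite{KLP16} extend the hardness result of \cite{KS14} to combinatorial action sets.

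With arbitrary losses, the problem contains agnostic learning of disjunctions \cite{KS14}. In the batch setting with $n$ variables, that task admits ratio about $n^{1/3}$ in polynomial time \cite{ABS10}. Small additive error is possible in time $2^{\tilde O(\sqrt n)}$ \cite{KKMS08}, improved to $2^{\tilde O(n^{1/3})}$ by Diakonikolas, Kane and Ren \cite{DKR25}. The last two results use the Chebyshev approximation of OR \cite{NS94}, as we do. Chierichetti et al.\ \cite{CGKPT24} use such approximations to predict the choices of a random ranking from menus of size about $\sqrt N$. In these works the degree grows with the size of the example or the menu. Ours is bounded in terms of $z$ and $\eps$ alone.

Several other ingredients have precedents. Sampling a shortlist from the opponent's mixed strategy is the idea behind stable lotteries \cite{CJMW19}. We compute our mixture by the ``ellipsoid against hope'' method of Papadimitriou and Roughgarden \cite{PR08}. Using a margin to cancel the quadratic term of gradient descent is familiar from the Perceptron and from \cite{H20}. Our bandit algorithm uses the reward estimator and the update of Exp3 \cite{ACFS02}.

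\section{Definitions and Notation}\label{sec:prelim}

Throughout, $N\ge2$, $\eps\in(0,1]$, and $z$ is an integer with $1\le z\le K\le N$. The adversary is oblivious, and running times count operations on real numbers. We write $b\prec_\sigma a$ if $b$ is strictly before $a$ in $\sigma$. We also write $w^+=\max\{w,0\}$ and $p(B)=\sum_{a\in B}p_a$.

The \emph{reward vector} of a round $(A,\ell)$ is given by $u_a=1-\ell(a)$. The round is $z$-sparse if $u$ lies in
\[
U(A)=\Big\{u\in[0,1]^A:\ \sum_{a\in A}u_a\le z\Big\}.
\]
The vertices of this polytope are the indicator vectors $\mathbf 1_G$ of the sets $G\subseteq A$ with $|G|\le z$.

\begin{definition}[Fractional Rankings]
For an integer $d\ge1$, let $I=\{(a,S):a\in[N],\ S\subseteq[N],\ |S|\le d\}$ and $D=|I|\le(N+1)^{d+1}$. A fractional ranking of degree $d$ is a point of the cube $X=[0,1]^I$. A ranking $\sigma$ is represented by the vertex $x^\sigma$ with $x^\sigma_{a,S}=1$ if and only if no $b\in S$ satisfies $b\prec_\sigma a$.
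\end{definition}

\begin{example}
Let $\sigma=(3,1,4,2)$ and $d=2$. Then $x^\sigma_{1,\{2,4\}}=1$ and $x^\sigma_{1,\{3,4\}}=0$. The first of these coordinates says that $\sigma(\{1,2,4\})=1$. For sets of more than $d+1$ actions, no single coordinate identifies the first one.
\end{example}

\section{Solving a Relaxation of Sleeping Experts}\label{sec:relax}

We extend the loss of a round from rankings to the whole cube by a penalized configuration LP, following \cite{FLPS20}.

\begin{definition}[Fractional Loss]\label{d:fl}
For a round $(A,\ell)$ and a penalty $W\ge0$, the fractional loss of $x\in X$ is
\[
\min_{\mu}\ \sum_\sigma\mu_\sigma\,\ell(\sigma(A))+W\,\Big\|x-\sum_\sigma\mu_\sigma x^\sigma\Big\|_\infty ,
\]
where $\mu$ ranges over the probability distributions on rankings.
\end{definition}

The variables of the dual program are the coefficients of an affine function $h:\mathbb R^I\to\mathbb R$:
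\begin{equation}\label{eq:dual}
\begin{array}{ll}
\text{maximize}& h(x)\\
\text{subject to}& h(x^\sigma)\le\ell(\sigma(A))\quad\text{for all rankings }\sigma,\\
&\|\nabla h\|_1\le W.
\end{array}
\end{equation}
We call a feasible solution of \eqref{eq:dual} a \emph{$W$-certificate} for $(A,\ell)$. The gradient of an optimal certificate is a subgradient of the fractional loss. However, even testing feasibility is NP-hard. The coordinates with $|S|=1$ record pairwise orders, so maximizing an affine function over the points $x^\sigma$ includes Maximum Acyclic Subgraph.

\subsection{Running Online Gradient Descent on Certificates}

Algorithm~\ref{alg:ogd} is projected gradient descent \cite{Z03} along certificates that need not be optimal. The rounding scheme of Section~\ref{sec:round} will supply them.

\begin{algorithm}[H]
\caption{Online Gradient Descent on Certificates}\label{alg:ogd}
\textbf{Input:} A degree $d$ and parameters $W,\delta>0$.
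\begin{algorithmic}[1]
\State Let $x^1$ be any point of $X$, and let $\kappa\gets2\delta/W^2$.
\For{$t=1,\ldots,T$}
\State After round $t$, obtain a number $s_t\in[0,1]$ and an $(s_tW)$-certificate $h_t$ for $(A_t,\ell_t)$.
\State Let $x^{t+1}$ be $x^t-\kappa\nabla h_t$ with every coordinate clipped to $[0,1]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:ogd}
For every sequence of rounds and every choice of the $s_t$ and $h_t$, Algorithm~\ref{alg:ogd} satisfies
\[
\sum_{t=1}^T\big(h_t(x^t)-\delta s_t\big)\le L^\ast+\frac{DW^2}{4\delta}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ogd}. It remains to choose actions whose expected loss is not much larger than $h_t(x^t)-\delta s_t$.

\section{Converting Fractional Rankings to Distributions on Actions}\label{sec:round}

Suppose that a shortlist contains each $b\in A$ independently with probability $y_b$. Under a ranking $\sigma$, the probability that no member of the shortlist is before $a$ is $\prod_{b\in A:\,b\prec_\sigma a}(1-y_b)$. At most one action is the first on the shortlist, so
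\begin{equation}\label{eq:tele}
\sum_{a\in A}y_a\prod_{b\in A:\,b\prec_\sigma a}(1-y_b)\le1 .
\end{equation}
We need linear functions of $x^\sigma$ that behave like these products.

\begin{definition}[Selector]\label{d:sel}
An $(m,\delta)$-selector of degree $d$ and norm $M$ is defined on all nonempty $A\subseteq[N]$ and $y\in[0,1]^A$ with $\sum_a y_a\le m$. It returns coefficients $c_S(y)$, for $S\subseteq A$ with $|S|\le d$, such that $\sum_S|c_S(y)|\le M$ and the functions
\[
g_a(x,y)=\sum_S c_S(y)\,x_{a,S}\qquad(a\in A)
\]
satisfy the following for every ranking $\sigma$:
\begin{enumerate}
\item[(i)] $g_a(x^\sigma,y)\ge0$ for all $a\in A$, and $g_{\sigma(A)}(x^\sigma,y)=1$;
\item[(ii)] $\sum_{a\in A}y_a\,g_a(x^\sigma,y)\le1+\delta$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{l:sel}
Let $m\ge1$ and $\delta\in(0,1)$. The following selectors can be evaluated in time $N^{O(d)}$:
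\begin{enumerate}
\item[(a)] an $(m,0)$-selector of degree $d=\lfloor2m+1\rfloor$ whose coefficients form a probability distribution;
\item[(b)] an $(m,\delta)$-selector of degree $d=\lceil\sqrt m\log_2(4m/\delta)\rceil$ and norm $5^d$.
\end{enumerate}
\end{lemma}

Fix $\eta\in(0,1/2]$, let $m=\min\{K,z/\eta\}$, and fix a selector for this $m$, of norm $M$. Given $x\in X$ and $A$, define the following affine function of the reward vector:
\begin{equation}\label{eq:phi}
\Phi_y(u)=\sum_{a\in A}g_a(x,y)^+\,\Big((1-y_a)\,u_a-\eta\,y_a\,(1-u_a)\Big).
\end{equation}
It estimates the reward that the shortlist misses, minus $\eta$ times the loss that it pays. The next lemma finds a mixture of shortlists for which this difference is small, whatever the adversary does.

\begin{lemma}\label{l:mix}
Given $x\in X$, a nonempty set $A$ with $|A|\le K$, and $\delta\in(0,1)$, we can find $y^1,\ldots,y^J\in[0,1]^A$, each of sum at most $m$, and a probability vector $\theta\in[0,1]^J$ such that
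\[
\sum_{j=1}^J\theta_j\,\Phi_{y^j}(u)\le\delta\qquad\text{for all }u\in U(A).
\]
This takes $\mathrm{poly}(K,\log(2M/\delta))$ operations and evaluations of the functions $g_a$.
\end{lemma}

Algorithm~\ref{alg:round} first computes the distribution that this mixture suggests. It then removes a little probability from each action. The second step matters when $L^\ast$ is small, since otherwise the errors in Lemmas~\ref{l:sel} and~\ref{l:mix} would add up to order $\delta T$.

\begin{algorithm}[H]
\caption{Converting a Fractional Ranking to a Distribution on Available Actions}\label{alg:round}
\textbf{Parameters:} $\eta=\eps/4$, $m=\min\{K,z/\eta\}$, $\tau=\eta/(z+1)$, $\delta=\tau/6$, and the selector of Lemma~\ref{l:sel}(b).\\
\textbf{Input:} A point $x\in X$ and the available set $A$.\\
\textbf{Output:} A probability distribution $\tilde p$ on $A$.
\begin{algorithmic}[1]
\State Compute $y^1,\ldots,y^J$ and $\theta$ by Lemma~\ref{l:mix}.
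\State Let $P_a\gets\sum_j\theta_j\,y^j_a\,g_a(x,y^j)^+$ for $a\in A$, and let $Z\gets P(A)$.
\State Let $p\gets P/Z$. If $Z=0$, let $p$ be uniform on $A$.
\State Let $\nu_a\gets\min\{p_a,\tau\}$ for $a\in A$. If $\nu(A)>\eta$, scale $\nu$ down so that $\nu(A)=\eta$.
\State \Return $\tilde p=(p-\nu)/(1-\nu(A))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:round}
Let $\tilde p$ be the output of Algorithm~\ref{alg:round} on $(x,A)$, and let $W=5^dK$. For every $\ell$ such that $(A,\ell)$ is $z$-sparse, we can compute $s\in[0,1]$ and an $(sW)$-certificate $h$ for $(A,\ell)$ with
\[
\ip{\tilde p}{\ell}\le(1+\eps)\big(h(x)-\delta s\big).
\]
Both $\tilde p$ and $(s,h)$ are computed deterministically in time $N^{O(d)}$.
\end{theorem}

Lemmas~\ref{l:sel} and~\ref{l:mix} and Theorem~\ref{t:round} are proved in Appendices~\ref{app:sel}--\ref{app:round}.

The learner combines the two algorithms. In round $t$ she rounds $(x^t,A_t)$ to $\tilde p_t$ and draws $a_t$ from $\tilde p_t$. After seeing $\ell_t$, she passes the pair $(s_t,h_t)$ of Theorem~\ref{t:round} to Algorithm~\ref{alg:ogd}. Theorem~\ref{t:round} and then Theorem~\ref{t:ogd} give
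\begin{equation}\label{eq:chain}
\sum_{t=1}^T\ip{\tilde p_t}{\ell_t}
\le(1+\eps)\sum_{t=1}^T\big(h_t(x^t)-\delta s_t\big)
\le(1+\eps)L^\ast+\frac{DW^2}{2\delta}.
\end{equation}
The choice of $d$ ensures $1/\delta\le2^d$, so the last term is $N^{O(d)}$. Since $4m/\delta=O((z/\eps)^2)$, we have proved our main result.

\begin{theorem}\label{t:main}
For $z$-sparse rounds with full information, there is an algorithm with time $N^{O(d)}$ per round and
\[
\E\sum_{t=1}^T\ell_t(a_t)\le(1+\eps)L^\ast+N^{O(d)},\qquad d=O\Big(\sqrt{\min\{K,z/\eps\}}\,\log(2z/\eps)\Big).
\]
\end{theorem}

\begin{remark}
The dependence on $1/\eps$ is unlikely to be polynomial, even for $z=1$. If the time and the additive term were $\mathrm{poly}(N,1/\eps)$, then $\eps=T^{-c}$ for a small constant $c$ would give an efficient algorithm with ratio $1$. By \cite{EWLK21}, DNF formulas would then be PAC learnable in polynomial time.
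\end{remark}

The only random step above is the draw of $a_t$. Playing the most likely action instead is optimal among deterministic learners, up to the factor $1+\eps$ (Appendix~\ref{app:det}).

\begin{theorem}\label{t:det}
For $z$-sparse rounds with full information, there is a deterministic algorithm with ratio $(1+\eps)(z+1)$ whose time per round and additive term are as in Theorem~\ref{t:main}. If $K\ge z+1$, no deterministic algorithm with additive term $o(T)$ has ratio below $z+1$.
\end{theorem}

Under bandit feedback the learner sees at most one winner per round, and cannot construct the certificate of Theorem~\ref{t:round}. With the selector of Lemma~\ref{l:sel}(a), however, we can omit Steps~4 and~5 of Algorithm~\ref{alg:round} and use a certificate that is affine in the rewards. It then has an unbiased estimator, and Lemma~\ref{l:mix} also bounds the variance of that estimator (Appendix~\ref{app:bandit}).

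\begin{theorem}\label{t:bandit}
For $z$-sparse rounds with bandit feedback and a known horizon $T$, there is an algorithm with time $N^{O(z/\eps)}\,\mathrm{polylog}(T)$ per round and
\[
\E\sum_{t=1}^T\ell_t(a_t)\le(1+\eps)L^\ast+N^{O(z/\eps)}\sqrt T .
\]
\end{theorem}

Finally, the rounding has to see the available set. Call a learner \emph{proper} if she chooses a ranking $\sigma_t$ before seeing $A_t$ and plays $\sigma_t(A_t)$. Kleinberg et al.\ \cite{KNS10} showed that ratio $1$ is hard for such learners. In fact, no function of $K$ and $z$ is achievable (Appendix~\ref{app:proper}).

\begin{theorem}\label{t:proper}
Fix $\zeta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient proper learner has ratio $2^{\log^{1-\zeta}N}$, even with full information, binary losses, $K=3$ and $z=2$.
\end{theorem}

\section{Conclusion}

For every fixed bound $z$ on the number of winners, the approximation threshold of sleeping experts is $1$ for randomized learners, even with bandit feedback. With full information it is $z+1$ for deterministic learners. The proof shows that the method of \cite{FLPS20} does not need a tractable configuration LP. It is enough that the analysis of the rounding produces an explicit dual solution.

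The main remaining question is whether arbitrary losses admit an efficient algorithm with ratio $\mathrm{poly}(K)$. By Theorem~\ref{t:proper}, such an algorithm would have to be improper. We also do not know whether the exponent $\tilde O(\sqrt{z/\eps})$ can be attained with bandit feedback.

\newpage
\begin{appendices}

\section{Omitted Proofs of Section~\ref{sec:relax}}\label{app:ogd}

\begin{proof}[Proof of Theorem~\ref{t:ogd}]
Let $\sigma$ attain $L^\ast$. Clipping is the Euclidean projection onto $X$, the function $h_t$ is affine, and $\|\nabla h_t\|_2\le\|\nabla h_t\|_1\le s_tW$. Hence
\[
\|x^{t+1}-x^\sigma\|_2^2\le\|x^t-x^\sigma\|_2^2-2\kappa\big(h_t(x^t)-h_t(x^\sigma)\big)+\kappa^2s_t^2W^2 .
\]
Sum over $t$ and divide by $2\kappa$. Using $\|x^1-x^\sigma\|_2^2\le D$, $s_t^2\le s_t$ and $\kappa=2\delta/W^2$, we get
\[
\sum_t\big(h_t(x^t)-h_t(x^\sigma)\big)\le\frac{DW^2}{4\delta}+\delta\sum_ts_t .
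\]
Each $h_t$ is a certificate, so $\sum_th_t(x^\sigma)\le L^\ast$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:round}}

\subsection{Proof of Lemma~\ref{l:sel}}\label{app:sel}

\emph{Part (a).} Start with the partition of $A$ into singletons. While there are two groups whose total $y$-weight is at most $1$, merge them. At the end every group has weight at most $1$, and at most one group has weight at most $1/2$. So there are at most $2m+1$ groups.

Form a random set $S$ by taking at most one element from each group, independently across groups, where $b$ is taken with probability $y_b$. Let $c(y)$ be the distribution of $S$. Then $g_a(x^\sigma,y)$ is the probability that no element of $S$ is before $a$, which gives (i). Moreover,
\[
g_a(x^\sigma,y)=\prod_{\text{groups }H}\Big(1-\sum_{b\in H:\,b\prec_\sigma a}y_b\Big)\le\prod_{b\in A:\,b\prec_\sigma a}(1-y_b),
\]
so \eqref{eq:tele} gives (ii) with $\delta=0$.

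\medskip\noindent\emph{Part (b).} Let $C_k$ be the Chebyshev polynomials, defined by $C_0=1$, $C_1(w)=w$ and $C_{k+1}=2wC_k-C_{k-1}$. Recall that $|C_k|\le1$ on $[-1,1]$. On $[1,\infty)$, the polynomial $C_k$ is convex and satisfies $C_k(w)\ge\frac12(w+\sqrt{w^2-1})^k$. Since $1+w\ge2^w$ on $[0,1]$, our choice of $d$ gives
\[
C_d(1+1/m)\ge\tfrac12(1+1/\sqrt m)^d\ge\tfrac12\,2^{d/\sqrt m}\ge2m/\delta .
\]
Define
\[
F(\rho)=\frac{1+C_d\big(1+(1-\rho)/m\big)}{1+C_d(1+1/m)} .
\]
Then $F(0)=1$ and $F\ge0$ on $[0,m]$. For $\rho\in[1,m]$ the argument of $C_d$ lies in $[0,1]$, so $F(\rho)\le\delta/m$. For $\rho\in[0,1]$, convexity gives $F(\rho)\le1-\rho+\rho F(1)$. Therefore
\begin{equation}\label{eq:F}
0\le F(\rho)\le(1-\rho)^++\delta/m\qquad\text{for all }\rho\in[0,m].
\end{equation}

Expand $F\big(\sum_{b\in A}y_b(1-\xi_b)\big)$ in the variables $(\xi_b)_{b\in A}$ and reduce by the rule $\xi_b^2=\xi_b$. The result has the form $\sum_{|S|\le d}c_S(y)\prod_{b\in S}\xi_b$, and this defines the coefficients. The recurrence for $C_k$ computes them in time $N^{O(d)}$.

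Given $\sigma$ and $a$, set $\xi_b=0$ if $b\prec_\sigma a$ and $\xi_b=1$ otherwise. Then $\prod_{b\in S}\xi_b=x^\sigma_{a,S}$, so
\[
g_a(x^\sigma,y)=F(\rho_a),\qquad\text{where }\rho_a=\sum_{b\in A:\,b\prec_\sigma a}y_b\in[0,m].
\]
This gives (i), because $\rho_{\sigma(A)}=0$. Also $(1-\rho_a)^+\le\prod_{b\in A:\,b\prec_\sigma a}(1-y_b)$. So \eqref{eq:F}, \eqref{eq:tele} and $\sum_ay_a\le m$ give (ii).

It remains to bound the norm. The sum of the absolute values of the coefficients of a polynomial is submultiplicative, and it does not increase under the reduction. The argument of $C_d$ is
\[
1+\frac{1-\sum_by_b}{m}+\sum_b\frac{y_b}{m}\,\xi_b ,
\]
whose coefficients are nonnegative and sum to $1+1/m\le2$. By the recurrence and $4\cdot5^k+5^{k-1}\le5^{k+1}$, substituting it into $C_k$ gives norm at most $5^k$. The denominator of $F$ is at least $2$, so $\sum_S|c_S(y)|\le(1+5^d)/2\le5^d$.\qed

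\subsection{Proof of Lemma~\ref{l:mix}}\label{app:mix}

Write $U=U(A)$. For $u\in U$, define
\[
y(u)_a=\frac{u_a}{u_a+\eta(1-u_a)} .
\]
The denominator is at least $\max\{u_a,\eta\}$. Hence $y(u)\in[0,1]^A$, and its sum is at most $\min\{K,z/\eta\}=m$. With $y=y(u)$ every bracket in \eqref{eq:phi} vanishes, so
\begin{equation}\label{eq:zero}
\Phi_{y(u)}(u)=0 .
\end{equation}
For any admissible $y$, each bracket lies in $[-1,1]$ and $|g_a(x,y)|\le M$. Thus $|\Phi_y|\le KM$ on $U$. Note also that $M\ge1$, by property (i).

Run the central-cut ellipsoid method \cite{GLS88} in $\mathbb R^A$, starting from a ball of radius $\sqrt K$ that contains $U$. Let $u$ be the current center. If $u\notin U$, cut along a violated constraint of $U$. If $u\in U$, record $y(u)$ as the next vector $y^j$ and keep the halfspace $\{\Phi_{y^j}\ge0\}$. Its boundary passes through $u$, by \eqref{eq:zero}. (If $\Phi_{y^j}$ is constant, then it is zero, and we stop and output $y^j$ alone.) Each step multiplies the volume by at most $e^{-1/(2K+2)}$.

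We claim that after $O(K^2\log(2KM/\delta))$ steps, every $u^\ast\in U$ has a recorded $j$ with $\Phi_{y^j}(u^\ast)\le\delta/2$. Suppose that some $u^\ast$ has none. Let $\omega=\delta/(4KM)\le1/4$ and $U'=(1-\omega)u^\ast+\omega U\subseteq U$. On $U'$, every recorded function is at least $(1-\omega)\delta/2-\omega KM>0$. So no point of $U'$ is ever cut off. But $U$ contains $[0,1/K]^A$, so $U'$ contains a cube of side $\omega/K$. This contradicts the decrease in volume, and the claim follows.

By the claim and the minimax theorem,
\[
\min_\theta\max_{u\in U}\sum_j\theta_j\Phi_{y^j}(u)=\max_{u\in U}\min_j\Phi_{y^j}(u)\le\delta/2 .
\]
The polytope $U$ has $2|A|+1$ constraints. After dualizing the inner maximum, the left side is a linear program of polynomial size. We solve it to within an additive $\delta/2$.\qed

\subsection{Proof of Theorem~\ref{t:round}}\label{app:round}

We first construct a certificate for the distribution $p$ of Step~3, with an additive error.

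\begin{lemma}\label{l:add}
For every $u\in U(A)$ and $\ell=1-u$, we can compute in time $N^{O(d)}$ a $W$-certificate $h$ for $(A,\ell)$ with $h(x)\ge(1-\eta)\ip p\ell-2\delta$.
\end{lemma}

\begin{proof}
Let
\[
v=\sum_ap_a\big(u_a+\eta(1-u_a)\big)=1-(1-\eta)\ip p\ell\in[0,1],
\qquad r_{j,a}=u_a-y^j_a\,v\in[-1,1].
\]
We have $P=Zp$, also when $Z=0$. Hence $\sum_aP_av=Zv=\sum_aP_a(u_a+\eta(1-u_a))$. By the definition of $P$ and Lemma~\ref{l:mix},
\begin{equation}\label{eq:balance}
\sum_{j,a}\theta_j\,r_{j,a}\,g_a(x,y^j)^+=\sum_j\theta_j\Phi_{y^j}(u)\le\delta .
\end{equation}
For a ranking $\sigma$, properties (i) and (ii) of the selector give
\begin{equation}\label{eq:integral}
\sum_{j,a}\theta_j\,r_{j,a}\,g_a(x^\sigma,y^j)\ge u_{\sigma(A)}-(1+\delta)v .
\end{equation}

Let $E$ be the set of pairs $(j,a)$ with $g_a(x,y^j)\ge0$ or $r_{j,a}\ge0$. Define the linear function
\[
\Lambda(x')=\sum_{(j,a)\in E}\theta_j\,r_{j,a}\,g_a(x',y^j).
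\]
At $x'=x$, each term is at most the corresponding term on the left of \eqref{eq:balance}, and the pairs outside $E$ contribute zero to \eqref{eq:balance}. So $\Lambda(x)\le\delta$. The pairs outside $E$ have $r_{j,a}<0$, so by (i) their terms in \eqref{eq:integral} are nonpositive. So $\Lambda(x^\sigma)\ge u_{\sigma(A)}-v-\delta$.

Now let $h=1-v-\delta-\Lambda$. Then $h(x^\sigma)\le1-u_{\sigma(A)}=\ell(\sigma(A))$ for every $\sigma$, and
\[
h(x)\ge1-v-2\delta=(1-\eta)\ip p\ell-2\delta .
\]
Finally, $\|\nabla h\|_1\le\sum_{j,a}\theta_j\sum_S|c_S(y^j)|\le5^dK=W$.
\end{proof}

Steps~4 and~5 absorb the additive error, through the following inequality.

\begin{lemma}\label{l:trim}
If $G\subseteq A$, $|G|\le z$ and $B=A\setminus G$, then $(1-\eta)\,\tilde p(B)\le(p(B)-\tau)^+$.
\end{lemma}

\begin{proof}
We have $0\le\nu\le p$ and $\nu(A)\le\eta$. So $\tilde p$ is a distribution and $(1-\eta)\tilde p(B)\le p(B)-\nu(B)$. It suffices to show that $\nu(B)\ge\min\{\tau,p(B)\}$.

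If $\nu$ was scaled, then $\nu(A)=(z+1)\tau$ and $\nu(G)\le z\tau$, so $\nu(B)\ge\tau$. If it was not, then either some $a\in B$ has $\nu_a=\tau$, or $\nu$ agrees with $p$ on $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:round}]
By Carath\'eodory's theorem, we can write $u=1-\ell$, in polynomial time, as a convex combination $\sum_k\mu_k\mathbf 1_{G_k}$ of at most $K+1$ vertices of $U(A)$. Let $B_k=A\setminus G_k$, so that $\ell=\sum_k\mu_k\mathbf 1_{B_k}$.

Call $k$ \emph{active} if $\tilde p(B_k)>0$. For active $k$, Lemma~\ref{l:trim} gives $p(B_k)\ge\tau+(1-\eta)\tilde p(B_k)$. Let $h_k$ be the certificate of Lemma~\ref{l:add} for the loss vector $\mathbf 1_{B_k}$. Since $\tau=6\delta$ and $\eta\le1/2$,
\[
h_k(x)\ge(1-\eta)\,p(B_k)-2\delta\ge(1-\eta)^2\,\tilde p(B_k)+\delta .
\]
Set $s=\sum_{k\text{ active}}\mu_k$ and $h=\sum_{k\text{ active}}\mu_kh_k$. Then $\|\nabla h\|_1\le sW$, and for every ranking $\sigma$,
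\[
h(x^\sigma)\le\sum_{k\text{ active}}\mu_k\,\mathbf 1[\sigma(A)\in B_k]\le\ell(\sigma(A)).
\]
So $h$ is an $(sW)$-certificate. Inactive indices contribute nothing to $\ip{\tilde p}\ell=\sum_k\mu_k\tilde p(B_k)$, and therefore
\[
h(x)-\delta s\ge(1-\eta)^2\ip{\tilde p}\ell .
\]
The theorem follows from $(1-\eta)^{-2}\le(1-\eps/2)^{-1}\le1+\eps$. For the running time, note that $\log(5^d/\delta)=O(d)$, so Lemma~\ref{l:mix} makes $\mathrm{poly}(K,d)$ calls to the selector.
\end{proof}

\subsection{Proof of Theorem~\ref{t:det}}\label{app:det}

Run the algorithm of Theorem~\ref{t:main}, but play an action $a$ that maximizes $\tilde p_a$. Let $|G|\le z$ and $B=A\setminus G$. If $a\in B$, then $\tilde p(G)\le z\tilde p_a\le z\tilde p(B)$, so $\tilde p(B)\ge1/(z+1)$. Thus
\[
\ell(a)\le(z+1)\ip{\tilde p}\ell
\]
holds whenever $1-\ell$ is a vertex of $U(A)$. By linearity it holds in every $z$-sparse round. Inequality \eqref{eq:chain} does not depend on the actions played, and the upper bound follows.

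For the lower bound, make the same $z+1$ actions available in every round. Give loss $1$ to the action that the deterministic learner is about to play, and loss $0$ to the other $z$. The learner pays $T$. A ranking that starts with the least played of these actions pays at most $T/(z+1)$.\qed

\subsection{Proof of Theorem~\ref{t:bandit}}\label{app:bandit}

Let $\eta=\eps/4$ and $m=\min\{K,z/\eta\}$, and use the selector of Lemma~\ref{l:sel}(a). Its norm is $1$, and $D=N^{O(z/\eps)}$. Set $\kappa=\delta=1/\sqrt T$ and $\gamma=\kappa KD$. If $\gamma>1/2$, then $T<2KD\sqrt T$ and the theorem is trivial. So assume that $\gamma\le1/2$.

\begin{algorithm}[H]
\caption{Learning with Bandit Feedback}\label{alg:bandit}
\begin{algorithmic}[1]
\State Let $x^1\in X$ be the uniform probability vector on $I$.
\For{$t=1,\ldots,T$}
\State Run Steps 1--3 of Algorithm~\ref{alg:round} on $(x^t,A_t)$, with the parameters above, to get $(y^j)$, $\theta$, $P$ and $p$.
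\State Draw $a_t$ from $q$, where $q_a=(1-\gamma)p_a+\gamma/|A_t|$, and observe its reward.
\State Let $\hat u_a\gets u_a\mathbf 1[a=a_t]/q_a$ and $\hat v\gets\eta+(1-\eta)\ip p{\hat u}$.
\State For $(a,S)\in I$ with $S\cup\{a\}\subseteq A_t$, let $\hat R^t_{a,S}\gets\sum_j\theta_j\,c_S(y^j)\,(\hat u_a-y^j_a\hat v)$. Let all other entries be $0$.
\State Let $x^{t+1}$ be the probability vector proportional to $\big(x^t_i\exp(\kappa\hat R^t_i)\big)_{i\in I}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The running time follows from Lemmas~\ref{l:sel} and~\ref{l:mix}. Fix a round $t$, and let $\E_t$ denote expectation given the earlier rounds. Let $\lambda_t=\ip p{\ell_t}$ and $R^t=\E_t\hat R^t$. The estimators $\hat u$ and $\hat v$ are unbiased for $u$ and $v=1-(1-\eta)\lambda_t$. Hence, in the notation of Lemma~\ref{l:add},
\[
\ip{x'}{R^t}=\sum_{j,a}\theta_j\,r_{j,a}\,g_a(x',y^j)\qquad\text{for all }x'\in X .
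\]
The selector has nonnegative coefficients, so the positive parts in \eqref{eq:balance} can be dropped. It has no error, so \eqref{eq:integral} holds with $1$ in place of $1+\delta$. For every ranking $\sigma$ we obtain
\begin{equation}\label{eq:bandit1}
\ip{x^t}{R^t}\le\delta
\qquad\text{and}\qquad
\ip{x^\sigma}{R^t}\ge(1-\eta)\lambda_t-\ell_t(\sigma(A_t)).
\end{equation}

\begin{lemma}\label{l:var}
We have $\kappa\hat R^t_i\le1$ for all $i\in I$, and
\[
\E_t\sum_{i\in I}x^t_i(\hat R^t_i)^2\le6z+\frac{\eta\lambda_t+\delta}{\kappa D}.
\]
\end{lemma}

\begin{proof}
Since $q_a\ge\gamma/K$ and $q_a\ge p_a/2$, we have $0\le\hat u_a\le K/\gamma=1/(\kappa D)$ and $0\le\hat v\le2$. Let $\bar c_S=\sum_j\theta_jc_S(y^j)\in[0,1]$. Each entry $\hat R^t_{a,S}$ with $S\cup\{a\}\subseteq A_t$ equals $\bar c_S\hat u_a$ minus a number in $[0,2]$. This proves the first claim, and it shows that $(\hat R^t_{a,S})^2\le\bar c_S\hat u_a^2+4$.

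Let $Q_a=\sum_S\bar c_Sx^t_{a,S}=\sum_j\theta_jg_a(x^t,y^j)$. Then $P_a\le Q_a$. Also $Z\le\sum_aQ_a\le1$, because $x^t$ is a probability vector. In particular $P_a\le p_a\le2q_a$. Using $\E_t\hat u_a^2\le u_a/q_a$, we get
\[
\E_t\sum_ix^t_i(\hat R^t_i)^2\le4+\sum_a\frac{u_aP_a}{q_a}+\sum_a\frac{u_a(Q_a-P_a)}{q_a}
\le4+2z+\frac1{\kappa D}\sum_au_a(Q_a-P_a).
\]
The inequality of Lemma~\ref{l:mix} says exactly that
\[
\sum_au_a(Q_a-P_a)\le\eta\sum_aP_a(1-u_a)+\delta ,
\]
and the right side is at most $\eta\lambda_t+\delta$.
\end{proof}

We now follow the usual analysis of exponential weights. For every $i\in I$, the normalizing factors in Step~7 satisfy
\[
\sum_t\ln\sum_{k\in I}x^t_k\exp(\kappa\hat R^t_k)\ge\kappa\sum_t\hat R^t_i-\ln D .
\]
Applying $e^w\le1+w+w^2$ for $w\le1$, and then $\ln(1+w)\le w$, gives
\[
\sum_t\hat R^t_i\le\frac{\ln D}\kappa+\sum_t\ip{x^t}{\hat R^t}+\kappa\sum_t\sum_{k\in I}x^t_k(\hat R^t_k)^2 .
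\]
Let $L=\E\sum_t\lambda_t$. Take expectations and use the first inequality of \eqref{eq:bandit1} and Lemma~\ref{l:var}:
\[
\E\sum_tR^t_i\le(\ln D+6z+2)\sqrt T+\frac{\eta L}D .
\]
Let $\sigma$ attain $L^\ast$. The right side is nonnegative, so we may sum over the at most $D$ coordinates with $x^\sigma_i=1$. The second inequality of \eqref{eq:bandit1} yields
\[
(1-\eta)L-L^\ast\le D(\ln D+6z+2)\sqrt T+\eta L .
\]
Since $(1-2\eta)^{-1}\le1+\eps$, we conclude that $L\le(1+\eps)L^\ast+2D(\ln D+6z+2)\sqrt T$. The learner's expected loss is at most $L+\gamma T=L+KD\sqrt T$.\qed

\subsection{Proof of Theorem~\ref{t:proper}}\label{app:proper}

In \emph{Minimum Monotone Satisfying Assignment}, we are given a formula of AND and OR gates, and we seek a satisfying assignment with the fewest true variables. Dinur and Safra \cite{DS04} proved that, for every fixed $\zeta'>0$, this is NP-hard to approximate within $2^{\log^{1-\zeta'}s}$ on formulas of size $s$.

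View the formula as a circuit of fan-in two, with one input node for each of its $n$ variables. Let $k\ge1$ be the optimum. The actions are the nodes of the circuit and an extra action $\bot$, so $N=O(s)$. A \emph{constraint} $(A,b)$ is a round with available set $A$ in which $b$ has loss $1$ and the other actions have loss $0$. We use the following constraints:
\begin{itemize}
\item $(\{b,b_1,b_2\},b)$ for each OR gate $b$ with inputs $b_1,b_2$;
\item $(\{b,b_1\},b)$ and $(\{b,b_2\},b)$ for each AND gate $b$ with inputs $b_1,b_2$;
\item $(\{o,\bot\},\bot)$ for the output node $o$;
\item $(\{i,\bot\},i)$ for each variable $i$.
\end{itemize}
Each has at most three actions and at most two winners. Give the constraints of the last kind weight $1$, and all others weight $n+1$. Let $\Gamma$ be the total weight, and let $\mathrm{cost}(\sigma)$ be the weight of the constraints $(A,b)$ with $\sigma(A)=b$.

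Take an optimal assignment. List the true nodes in topological order, then $\bot$, then the false nodes in topological order. Every OR gate comes after one of its inputs, every AND gate comes after both, and $o$ comes before $\bot$. So this ranking has cost $k$.

Conversely, every ranking $\sigma$ yields a satisfying assignment with at most $\mathrm{cost}(\sigma)$ true variables. If $\mathrm{cost}(\sigma)>n$, set all variables to true. Otherwise $\sigma$ pays only for constraints of the last kind, and we set to true exactly the variables before $\bot$. An OR gate before $\bot$ has an input before it, and an AND gate before $\bot$ has both inputs before it. By induction along $\sigma$, all nodes before $\bot$ evaluate to true, and these include $o$.

Now run an efficient proper learner with ratio $\alpha\ge1$ on $T$ constraints, drawn independently with probabilities proportional to their weights. The ranking $\sigma_t$ is independent of the $t$-th constraint, so the expected loss in round $t$ is $\E[\mathrm{cost}(\sigma_t)]/\Gamma$. Also $\E L^\ast\le Tk/\Gamma$. For a sufficiently large $T=\mathrm{poly}(N)$,
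\[
\frac1T\sum_t\E[\mathrm{cost}(\sigma_t)]\le\alpha k+\Gamma\,\mathrm{poly}(N)\,T^{-c}\le2\alpha k .
\]
By Markov's inequality, the cheapest $\sigma_t$ gives a $4\alpha$-approximation with probability at least $1/2$. If $\alpha=2^{\log^{1-\zeta}N}$, the result of \cite{DS04} with $\zeta'=\zeta/2$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.\qed

\end{appendices}
\end{document}
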